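# Universal Compilers from Supervised to All-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised learning is a special case of learning that must succeed on many tasks at once. We determine the cost of the opposite reduction, for every hypothesis family and every bounded loss. Take any agnostic learner that uses $n$ examples and succeeds with probability $1/2$, and allow an accuracy slack $\epsilon$. We show that its failure probability can be reduced to $\delta$ with $O(n)+b$ examples, where $b$ depends only on $\epsilon$ and $\delta$. The classical factor $\log(1/\delta)$ on $n$ is therefore never needed. The same learner can be compiled into one that is minimax-accurate on $K$ tasks and uses $O(n\log K)+(K/\epsilon)^{O(\log(1/\epsilon))}$ examples. Neither compiler assumes uniform convergence, realizability, convexity or a finite dimension. The slope $\log K$ is optimal, and the quasi-polynomial intercept is also necessary. For $K\asymp1/\epsilon$ and a wide range of slopes $a$, the best intercept is $\exp\Theta(\log^2(1/\epsilon)/\log a)$. The main tool is a new sharp-threshold theorem for properties of random sets that survive the deletion of any small fixed set.

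## 1 Introduction

A reduction that applies to every solver lets a whole body of results move from one problem to another. Su, Wang and Chang (2026) bring this viewpoint to learning paradigms. Their protocol–objective–resource (POR) reductions compile a learner with budget $n$ into a learner for another paradigm with budget $an+b$. They show that supervised learning is a special case of transfer, continual and meta-learning. They also show that replacing one requirement by $m$ simultaneous requirements can multiply the sample complexity by $\log m$.

These containments turn a learner for the richer paradigm into a supervised learner. Transferring a supervised method requires the other direction, and for arbitrary agnostic problems the known compilers are expensive. Meeting $m$ requirements by repetition multiplies $n$ by $\log m$. Controlling the risk on $K$ tasks by multiplicative weights multiplies $n$ by $\epsilon^{-2}\log K$. Much better bounds are known for special problems, such as VC classes, but their proofs use the structure of the class. This leads to our question:

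> ***What is the smallest affine overhead at which every supervised learner can be made to meet a stronger objective?***

Our answer uses one fact about a distribution-free learner: it must also succeed on distributions from which a few chosen examples have been removed. This forces a sharp threshold, after which a single sample can be reused for very many purposes.

**Contributions.**

- **Confidence at constant slope.** Theorem 3.1 amplifies any learner to confidence $1-\delta$ with a slope independent of $\epsilon$ and $\delta$. Any number of objectives on the same data can then be met at constant slope (Corollary 3.2).
- **A universal all-task compiler.** Theorem 3.4 reduces agnostic learning on $K$ tasks to supervised learning with slope $O(\log K)$, for every learning problem.
- **A sharp-threshold theorem.** Theorem 3.5 is the combinatorial core. It applies to non-monotone properties and gives a stretched-exponential failure probability.
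- **Matching obstructions.** Section 4 shows that the slope is optimal and that no polynomial intercept suffices at any polylogarithmic slope.

**Scope.** The results concern sample complexity, and the compilers take exponential time. They call the given learner many times, so they are oracle reductions rather than the single-execution couplings of the POR definition. They yield the same kind of affine complexity inequality. The lower bounds apply to all learners.

## 2 Preliminaries: Problems, Learners and Compilers

Logarithms are natural, and $C,c$ denote positive absolute constants. We assume the usual measurability conditions.

### 2.1 Supervised and all-task learning

A *learning problem* consists of an example space $\mathcal Z$, an action set $\mathcal F$, a loss $\ell:\mathcal F\times\mathcal Z\to[0,1]$ and a hypothesis family $\mathcal H\subseteq\mathcal F$. Write
$$R_D(f)=\mathbb E_{z\sim D}\,\ell(f,z),\qquad \mathrm{OPT}(D)=\inf_{h\in\mathcal H}R_D(h).$$
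The *excess* of $f$ is $R_D(f)-\mathrm{OPT}(D)$.

**Definition 2.1 (Supervised learner).** An *$(n,\tau)$-learner* is a randomized map $A:\mathcal Z^n\to\mathcal F$ such that, for every distribution $D$, its output on $n$ independent examples from $D$ has excess at most $\tau$ with probability at least $1/2$.

**Definition 2.2 (All-task learner).** An environment is a tuple $D_1,\dots,D_K$ with $K\ge2$. The learner adaptively chooses the task from which each example is drawn, and every example costs one unit. It outputs one finite mixture $f$ of actions, whose risk is the corresponding average. Its excess is
$$\max_kR_{D_k}(f)-\mathrm{OPT}_K,\qquad \mathrm{OPT}_K=\inf_{h\in\mathcal H}\max_kR_{D_k}(h).$$

*Description and purpose.* This is the continual objective of controlling every task with one final predictor, under a protocol that lets tasks be revisited. It is also called agnostic multi-distribution learning.

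### 2.2 Universal overhead

**Definition 2.3.** Fix $K,\epsilon,\delta$. A pair $(a,b)$ is a *universal overhead* if the following holds for every learning problem and all $n,\tau$. Whenever an $(n,\tau)$-learner exists, some all-task learner uses at most $an+b$ examples and has excess at most $\tau+\epsilon$ with probability at least $1-\delta$, in every environment. We call $a$ the *slope* and $b$ the *intercept*.

*Description and purpose.* Neither coefficient may depend on the problem. As the hypothesis family becomes more complex, $n$ grows and the slope determines the cost.

## 3 Structural Results

### 3.1 Strengthening the objective on fixed data

**Theorem 3.1 (Confidence at constant slope).** Let $\epsilon,\delta\in(0,1/2]$ and $2\le a\le1/\epsilon$. Every $(n,\tau)$-learner can be compiled into a supervised learner that uses at most
$$Can+\left(\frac{\log(e/\delta)}{\epsilon}\right)^{C\log(1/\epsilon)/\log a}$$
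examples and has excess at most $\tau+\epsilon$ with probability at least $1-\delta$, for every $D$.

*Description and significance.* Taking $a=2$ gives an absolute slope. The compiler runs $A$ on many subsets of one sample and chooses among the outputs by validation. In particular, a proper learner remains proper.

**Corollary 3.2 (One objective versus all).** Suppose $m$ learning problems share an example space, and the $i$th has an $(n,\tau_i)$-learner. Then one sample of size
$$Cn+\bigl(\epsilon^{-1}\log(em/\delta)\bigr)^{C\log(1/\epsilon)}$$
suffices to reach excess $\tau_i+\epsilon$ for all $i$ simultaneously, with probability at least $1-\delta$.

*Description and significance.* This is Theorem 3.1 with failure probability $\delta/m$, followed by a union bound. The $\log m$ gap of Su et al. (2026) concerns exact recovery. For distribution-free risk objectives with positive slack, the number of objectives affects only the intercept.

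### 3.2 From one task to all tasks

**Proposition 3.3 (Sample reuse).** Let $\epsilon,\delta\in(0,1/2]$ and $\delta'=(\delta/3)(6K/\epsilon)^{-K}$. Suppose a supervised learner uses $N$ examples and, for every $D$, has excess at most $\tau$ with probability at least $1-\delta'$. Then an all-task learner reaches excess $\tau+\epsilon$ with probability at least $1-\delta$ using at most
$$CN\log K+CK\epsilon^{-2}\log(1/\delta')$$
examples.

Composing Theorem 3.1 with Proposition 3.3, each with slack $\epsilon/2$, gives the main reduction.

**Theorem 3.4 (Universal all-task compiler).** For $\epsilon,\delta\in(0,1/2]$ and $2\le a\le1/\epsilon$, the pair
$$\left(Ca\log K,\ \ \Bigl(\frac{K\log(e/\delta)}{\epsilon}\Bigr)^{C\log(1/\epsilon)/\log a}\right)$$
is a universal overhead.

*Description and significance.* Every agnostic supervised upper bound becomes an all-task upper bound. This includes settings where uniform convergence fails, such as multiclass classification with infinitely many labels. With $a=2$ the slope is $O(\log K)$. With $a=\epsilon^{-c}$, for any fixed $c>0$, the intercept is polynomial.

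### 3.3 A sharp threshold from deletion robustness

Let $\mu_p$ be the law of a subset of $[M]$ that contains each element independently with probability $p$. A *$\theta$-thinning* of a set keeps each element independently with probability $\theta$.

**Theorem 3.5 (Robust properties are hit with high probability).** Let $0<q\le1/8$, $\Lambda=\log(1/q)$, $1\le t\le\Lambda$ and $m\ge1$. Put
$$\beta=\frac q{1-q},\qquad p=e^{-2t}\bigl(1-e^{-\beta t/4}\bigr),\qquad\theta=\frac{(1-q)p}{2q}.$$
Let $k$ be an integer with $(31000\,m/q)^{301\Lambda/t}\le k\le M$, and put
$$\rho=k+20qpM+400\sqrt{pM\Lambda m}.$$
Suppose $g:2^{[M]}\to[0,1]$ satisfies
$$\mathbb E_{T\sim\mu_p}\,g(T\setminus J)\ge1/3\qquad\text{whenever }|J|=k.\tag{1}$$
Call $(S,Y)$ *repairable* if some $Y'\subseteq S$ has $|Y'\triangle Y|\le\rho$ and $g(Y')\ge1/10$.

Then, with probability at least $1-e^{-m}$ over $S\sim\mu_{2q}$, a $\theta$-thinning $Y$ of $S$ makes $(S,Y)$ repairable with probability at least $e^{-2000\Lambda m}$.

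*Description and significance.* Take $t=1$. A random set whose density is larger by only a constant factor contains a good subset, except with probability $e^{-m}$. For fixed $q$, the required robustness $k$ is polynomial in $m$. A good subset also lies near a random thinning, which keeps the list of candidates short enough to validate.

## 4 Hardness of the All-Task Objective

Throughout this section $\delta=1/4$.

**Proposition 4.1 (The slope is necessary).** For $\epsilon\le1/16$, every universal overhead has $a\ge c\log K$, whatever its intercept.

*Description and significance.* With Theorem 3.4, this shows that the optimal universal slope is $\Theta(\log K)$.

**Theorem 4.2 (The intercept is necessary).** Let $\epsilon$ be sufficiently small, $K=\lceil8/\epsilon\rceil$ and $2\le a\le\epsilon^{-1/6}$. There is a finite learning problem that has an $(n,0)$-learner for some
$$n\ge(1/\epsilon)^{c\log(1/\epsilon)/\log a},$$
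but on which no all-task learner with $2an$ examples reaches excess $\epsilon$ with probability $3/4$ in every environment.

*Description and significance.* No general bound of the form $n\cdot\mathrm{polylog}(K/\epsilon)+\mathrm{poly}(K/\epsilon)$ can hold, although bounds of this form hold for VC classes.

**Corollary 4.3 (The slope–intercept tradeoff).** For sufficiently small $\epsilon$, $K=\lceil8/\epsilon\rceil$ and $\log^2(1/\epsilon)\le a\le\epsilon^{-1/6}$, the optimal universal intercept at slope $a$ is
$$\exp\Theta\!\left(\frac{\log^2(1/\epsilon)}{\log a}\right).$$

*Description and significance.* The lower bound is Theorem 4.2. The upper bound is Theorem 3.4 with parameter $a/(C\log K)\ge a^{1/3}$. The exponent produced by the sharp-threshold argument is therefore of the right order.

## 5 Related Work

Confidence amplification by repetition and validation is classical (Haussler et al., 1991; Shalev-Shwartz et al., 2010) and has slope $\log(1/\delta)$. Aden-Ali et al. (2023) obtain an additive dependence on $\log(1/\delta)$ from leave-one-out guarantees in the realizable case. Dughmi, Kalayci and York (2025) treat agnostic transductive learners. As they discuss, the generic passage from an agnostic PAC learner to a transductive one loses a factor $1/\epsilon$. That route corresponds to the endpoint $a=1/\epsilon$ of Theorem 3.1.

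For realizable classification, Blum et al. (2017), Chen, Zhang and Zhou (2018), and Nguyen and Zakynthinou (2018) developed all-task learners, the latter two with logarithmic overhead. Haghtalab, Jordan and Zhao (2022) treat finite classes in the agnostic case. The method of Awasthi, Haghtalab and Zhao (2023) adapts to an arbitrary learner, but draws a fresh sample in each of $O(\epsilon^{-2}\log K)$ iterations. Zhang et al. (2024) and Peng (2024) obtain near-optimal bounds using uniform convergence. Proposition 3.3 builds on the sample reuse of Zhang et al. and on its formulation through caps by Haghtalab, Montasser and Qiao (2025). Hanashiro, Shetty and Jaillet (2026) show that fast rates under bounded label noise need not transfer to many tasks. Those rates are not distribution-free.

Theorem 3.5 belongs to the line of sharp-threshold results of Talagrand (1994) and Friedgut (1998). The closest result we know is the robust sharp-threshold theorem of Lifshitz (2020), which studies thinning through regularity and invariance arguments. We need failure probability $e^{-m}$ with a number of deleted coordinates polynomial in $m$. We obtain it by minimizing a log-Sobolev functional, in the spirit of Rothaus (1981) and of the ground-state transform. Replacing an atypical sample by a typical sample from another distribution is also the theme of Blanc and Valiant (2025), who allow a polynomial increase in sample size. Theorem 4.2 uses Shamir's (1979) secret sharing.

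A bound of the order in Proposition 4.1 is stated by Chen et al. (2018) and posed as a question by Awasthi et al. (2023). We therefore include a proof.

## 6 Conclusion

A distribution-free learner can be made to meet stronger objectives without knowing why it works. Extra confidence and extra objectives on the same data cost a constant slope. Accuracy on $K$ different tasks costs slope $\Theta(\log K)$, and at that slope a quasi-polynomial intercept is unavoidable.

### 6.1 Limitations and Future Work

Corollary 4.3 matches the bounds for $K\asymp1/\epsilon$. For much larger $K$, the dependence of the intercept on $K$ may be improvable. We do not know whether comparable overheads can be achieved in polynomial time. The problem in Theorem 4.2 is built for the purpose, and it would be useful to characterize the losses for which a polynomial intercept suffices.

## Broader Impact Statement

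This work consists of theorems about sample complexity. We foresee no direct societal risk.

## A Detailed Proofs

### A.1 Proof of Theorem 3.5

Write $\mu=\mu_q$, and take norms in $L^2(\mu)$. An *edge* is a pair $(x,x')$ with $x'=x\cup\{i\}$ and $i\notin x$. Its weight is $w=\beta\mu(x)=\mu(x')$. Put
$$\mathcal E(u)=\sum_{\text{edges}}w\,(u(x)-u(x'))^2,\qquad \mathrm{Ent}_\mu(F)=\mathbb E_\mu F\log F-\mathbb E_\mu F\log\mathbb E_\mu F.$$
We use two results from Diaconis and Saloff-Coste (1996).

- The two-point log-Sobolev inequality and tensorization give $\mathrm{Ent}_\mu(u^2)\le2\Lambda\,\mathcal E(u)$.
- Suppose a finite reversible chain with stationary law $Q$ and Dirichlet form $\mathcal E_Q$ satisfies $\mathrm{Ent}_Q(u^2)\le L\,\mathcal E_Q(u)$ for all $u$. Then its semigroup at time $s$ is a contraction from $L^2$ to $L^{1+e^{4s/L}}$.

Applying the dual of the second statement at time $s/2$ shows that the stationary chain satisfies
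$$\Pr[X_0\in E,\ X_s\in E]\le Q(E)^{1+\tanh(s/L)}.\tag{2}$$

Let $\mathcal S$ be the family of sets $S$ whose thinning is repairable with probability less than $e^{-2000\Lambda m}$. Suppose for a contradiction that $\nu:=\mu_{2q}(\mathcal S)>e^{-m}$.

**Step 1: a function of small energy.** Let $X\sim\mu$ be a $\frac12$-thinning of $S\sim\mu_{2q}$, and put $h(x)=\Pr[S\in\mathcal S\mid X=x]$. The squared correlation of corresponding coordinates of $S$ and $X$ is $(1-2q)/(2-2q)\le1/2$. Expanding in the two product Fourier bases gives
$$\sum_U2^{|U|}\hat h(U)^2\le\nu .$$
Since $\|h\|\ge\nu$, Jensen's inequality gives $\sum_U|U|\hat h(U)^2\le\log_2(1/\nu)\|h\|^2$. Hence
$$\mathcal E(h)=\frac1{1-q}\sum_U|U|\hat h(U)^2\le2m\|h\|^2.$$
The function $u=(h-\nu/2)_+$ is supported on $B=\{h>\nu/2\}$ and has $\|u\|\ge\|h\|/2$. Therefore $\mathcal E(u)\le\mathcal E(h)\le8m\|u\|^2$.

**Step 2: an extremal law on $B$.** Let $\varphi(r,s)=(r-s)^2/(r+s)$, with $\varphi(0,0)=0$. It lies between $(\sqrt r-\sqrt s)^2$ and twice that quantity. For a probability density $\psi$ relative to $\mu$, define
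$$I(\psi)=\sum_{\text{edges}}w\,\varphi(\psi(x),\psi(x')),\qquad\Psi(\psi)=I(\psi)-\frac{\mathrm{Ent}_\mu(\psi)}{4\Lambda}.$$
The log-Sobolev inequality gives $\mathrm{Ent}_\mu(\psi)\le2\Lambda I(\psi)$, so $\Psi\ge I/2$. By compactness, some $\psi$ minimizes $\Psi$ among densities supported in $B$. Put $Q=\psi\mu$. Comparison with $u^2/\|u\|^2$ gives $\Psi(\psi)\le16m$, and hence
$$I(\psi)\le32m,\qquad\mathrm{Ent}_\mu(\psi)\le64\Lambda m.\tag{3}$$

We claim that $Q$ satisfies its own log-Sobolev inequality. Let $F>0$ with $\mathbb E_QF=1$. By minimality, the derivative of $\Psi$ at $\psi$ in the direction $\psi(F-1)$ is zero. So $\Psi(\psi F)-\Psi(\psi)$, which is nonnegative, equals the remainder after linearization.

The remainder of the entropy is $\mathrm{Ent}_Q(F)$. Consider an edge on which $\psi$ takes the values $r,s$ and $F$ takes the values $F_1,F_2$. If $rs=0$, the remainder of $\varphi$ is zero. Otherwise the identity $\varphi(r,s)=r+s-4rs/(r+s)$ shows that it equals
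$$\frac{4r^2s^2(F_1-F_2)^2}{(r+s)^2(rF_1+sF_2)}\le8\min(r,s)\bigl(\sqrt{F_1}-\sqrt{F_2}\bigr)^2 .$$
By homogeneity and continuity, it follows that for all $v$,
$$\mathrm{Ent}_Q(v^2)\le32\Lambda\,\mathcal E_Q(v),\qquad\mathcal E_Q(v)=\sum_{\text{edges}}w\min(\psi(x),\psi(x'))\,(v(x)-v(x'))^2.\tag{4}$$

**Step 3: few coordinates stay blocked.** On the support of $Q$, let $\alpha_i(x)=\min\{1,\psi(x\triangle\{i\})/\psi(x)\}$. Consider the chain in which an absent element $i$ is born at rate $\beta\alpha_i(x)$ and a present element dies at rate $\alpha_i(x)$. It is reversible for $Q$ and has Dirichlet form $\mathcal E_Q$. Run it on $[0,t]$ from $X_0\sim Q$.

Let $E_i=\{x:i\notin x,\ \alpha_i(x)<1/2\}$. Since $\varphi(r,s)\ge r/6$ when $s<r/2$, (3) gives
$$\sum_iQ(E_i)\le\Sigma:=192m/q .$$
Call $i$ *blocked* if the chain spends more than time $t/2$ in $E_i$. In that case, the pairs of times spent in $E_i$ that are at least $t/8$ apart have area at least $t^2/8$. Put $\kappa=t/(300\Lambda)\le\tanh(t/(256\Lambda))$. By (2), (4) and Markov's inequality,
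$$\Pr[i\text{ is blocked}]\le8\,Q(E_i)^{1+\kappa}.$$
At most $\Sigma(160\Sigma)^{1/\kappa}\le k$ indices satisfy $Q(E_i)^\kappa>1/(160\Sigma)$. Choose a deterministic set $J$ of size $k$ containing them. Then
$$\Pr[\text{some }i\notin J\text{ is blocked}]\le1/20.\tag{5}$$

**Step 4: an independent set of indicators inside the chain.** Construct the chain from the following clocks, independent of each other and of $X_0$.

- Each $i$ receives death proposals at rate $2$. If $i$ is present, a proposal is accepted with probability $\alpha_i/2$.
- Each $i$ has a unit Poisson process, with first point $\xi_i$. It is born whenever its accumulated birth rate reaches a point of this process.

Define
$$T=\{i:\xi_i\le\beta t/4,\text{ and }i\text{ has no proposal in }[0,t]\},$$
$$Y=\{i\notin X_0: i\text{ is born by time }t/4\text{ and has no proposal in }[0,t]\}.$$
Then $T\sim\mu_p$ exactly. Birth rates are at most $\beta$, so $Y\subseteq T\cap X_t$.

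If $i\in T\setminus X_t$, then $i$ was absent throughout and its accumulated birth rate was below $\beta t/4$. Thus $i$ was blocked. By (5),
$$\Pr[T\setminus J\subseteq X_t]\ge19/20.\tag{6}$$

**Step 5: comparison with the product chain.** Let $\mathbb P$ be the law of the trajectory together with the proposal times. Let $\mathbb P_0$ be the same law when $\psi\equiv1$. The relative entropy formula for jump processes gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\mathrm{Ent}_\mu(\psi)+t\,\mathbb E_Q\Bigl[\beta\sum_{i\notin x}(\alpha_i\log\alpha_i-\alpha_i+1)+2\sum_{i\in x}\mathrm{kl}\bigl(\tfrac{\alpha_i}2\big\|\tfrac12\bigr)\Bigr].$$
Both $\alpha\log\alpha-\alpha+1$ and $\mathrm{kl}(\frac\alpha2\|\frac12)$ are at most $(1-\alpha)^2$. An edge contributes only at its endpoint with larger $\psi$, and there it contributes at most $4w\varphi$ to the expectation. By (3) and $t\le\Lambda$,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le192\Lambda m=:m'.$$

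Under $\mathbb P_0$ the coordinates are independent, $X_t\sim\mu$, and $Y$ is a $2\theta$-thinning of $X_t$. In particular, $|Y|$ is binomial with mean $y=(1-q)pM$, so $\log\mathbb E_0e^{-\lambda|Y|}\le-y(\lambda-\lambda^2/2)$ for $\lambda>0$. The variational inequality for relative entropy, optimized over $\lambda$, gives $\mathbb E|Y|\ge y-\sqrt{2ym'}$. Since $Y\subseteq T$,
$$\mathbb E|T\setminus Y|\le qpM+\sqrt{2pMm'}.$$
By Markov's inequality, $|(T\setminus J)\triangle Y|\le\rho$ with probability at least $19/20$.

Condition (1) gives $g(T\setminus J)\ge1/10$ with probability at least $7/30$. Together with (6), this shows that the event
$$\mathcal G=\{X_t\in B\text{ and }(X_t,Y)\text{ is repairable}\}$$
has $\mathbb P(\mathcal G)\ge7/30-1/10\ge1/8$. The inequality $\mathbb P(\mathcal G)\log(1/\mathbb P_0(\mathcal G))\le m'+\log2$ now gives $\mathbb P_0(\mathcal G)\ge e^{-1542\Lambda m}$.

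Finally, generate $S\supseteq X\supseteq Y$ by successive thinnings with ratios $\frac12$ and $2\theta$. The pair $(X,Y)$ has the law of $(X_t,Y)$ under $\mathbb P_0$. If $(X,Y)$ is repairable, so is $(S,Y)$. Hence
$$\Pr[S\in\mathcal S,\ (S,Y)\text{ repairable}]\ge\mathbb E[h(X)\mathbf 1_{\mathcal G}]\ge\tfrac\nu2e^{-1542\Lambda m}.$$
By the definition of $\mathcal S$, the left side is less than $\nu e^{-2000\Lambda m}$. This is a contradiction. ∎

### A.2 Proof of Theorem 3.1

Put $\eta=\epsilon/8$, $q=\eta^5$, $m=\log(8/\delta)$ and $t=\max\{1,\frac12\log a\}$. Take $\Lambda,p,\theta$ as in Theorem 3.5, and let $k=\lceil(31000m/q)^{301\Lambda/t}\rceil$. By letting $A$ ignore extra examples, we may assume $n\ge k/q$.

Set $M=\lceil2n/p\rceil$. Since $qe^{-2t}/8\le p\le q$ and $\Lambda m\le q^2n$, we have
$$2n\le qM\le Can,\qquad\rho\le Cqn .$$

**A virtual population.** Let $z_1,\dots,z_M$ be independent draws from $D$, with empirical law $\hat D$. Only a small fraction of them will be requested.

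For $T\subseteq[M]$ with $n\le|T|\le4n$, define a randomized action $\tilde A(T)$ as follows. Draw $n$ independent uniform symbols from $[M-k]$. Map the distinct symbols to distinct uniformly random elements of $T$. Run $A$ on the resulting sequence of examples.

This has the following property. If $|J|=k$ and $T$ is a uniform subset of $[M]\setminus J$ of a given admissible size, then the input of $A$ is exactly an independent sample from the empirical law $D_J$ of $(z_i)_{i\notin J}$.

Call the population *regular* if $\mathrm{OPT}(\hat D)\le\mathrm{OPT}(D)+\eta$ and, for every admissible $T$,
$$\Pr_{\tilde A}\bigl[R_D(\tilde A(T))>R_{\hat D}(\tilde A(T))+2\eta\bigr]\le1/10.\tag{7}$$
The first condition fails with probability at most $e^{-\eta^2M/2}$, by Hoeffding's inequality for one $\eta/2$-optimal hypothesis.

For fixed $T$, the examples outside $T$ are independent of $\tilde A(T)$, and $|T|\le2qM\le\eta M$. By the inequalities of Hoeffding and Markov, (7) fails with probability at most $10e^{-\eta^2M}$. There are at most $(e/2q)^{2qM}\le e^{\eta^2M/4}$ admissible sets. So the population is regular with probability at least $1-e^{-m}$.

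**Deletion robustness.** Fix a regular population. For admissible $T$ put
$$g(T)=\Pr_{\tilde A}\bigl[R_D(\tilde A(T))\le\mathrm{OPT}(D)+\tau+5\eta\bigr],$$
and put $g(T)=0$ otherwise. Let $|J|=k$ and $T\sim\mu_p$. The set $T\setminus J$ is admissible with probability at least $0.9$. Given this, $f=\tilde A(T\setminus J)$ has excess at most $\tau$ on $D_J$ with probability at least $1/2$.

The laws $D_J$ and $\hat D$ are within $\eta$ in total variation. So, unless the event in (7) occurs, such an $f$ satisfies
$$R_D(f)\le R_{D_J}(f)+3\eta\le\mathrm{OPT}(D_J)+\tau+3\eta\le\mathrm{OPT}(D)+\tau+5\eta .$$
Thus $\mathbb E\,g(T\setminus J)\ge0.9\cdot0.4>1/3$, which is (1).

**The compiler.**

1. Draw $S\sim\mu_{2q}$, and abort if $|S|>4qM$. Otherwise request the examples indexed by $S$.
2. Draw $\lceil me^{2000\Lambda m}\rceil$ independent $\theta$-thinnings $Y$ of $S$.
3. For each $Y$ and each admissible $Y'\subseteq S$ with $|Y'\triangle Y|\le\rho$, run $\tilde A(Y')$ independently $\lceil10m\rceil$ times.
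4. Return the candidate with the smallest loss on a fresh validation sample.

Each of the following has probability at most $e^{-m}$: an irregular population; an abort; failure of the conclusion of Theorem 3.5 on a regular population; no repairable thinning although that conclusion holds; and no successful run on a given set with $g\ge1/10$. Outside these events, some candidate has excess at most $\tau+5\eta$.

A Hamming ball of radius $\rho$ in $2^S$ has at most $q^{-\rho}(1+q)^{|S|}$ points. The logarithm of the number of candidates is therefore at most
$$C\Lambda m+\rho\Lambda+q|S|\le C\eta^2qM .$$
A validation sample of size $CqM$ estimates all their risks within $\eta$, except with probability $e^{-m}$. The output has excess at most $\tau+7\eta$ with probability at least $1-6e^{-m}\ge1-\delta$.

In terms of the original $n$, the cost is at most $Ca(n+k/q)$. Since $\Lambda/t\le C\log(1/\epsilon)/\log a$, this is the stated bound. ∎

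### A.3 Proof of Proposition 3.3

Put $\eta=\epsilon/4$ and $G=\lceil K/\eta\rceil$. Let $W$ be the set of probability vectors on $[K]$ whose entries are multiples of $1/G$. Then $|W|\delta'\le\delta/3$.

**One action for each mixture.** Give each task an infinite stack of independent examples, revealed on request. For each $w\in W$, draw in advance $N$ independent task indices from $w$, and let $c_k(w)$ count the index $k$. Reading the stacks from the top in that order gives an independent sample from $\sum_kw_kD_k$. Let $f_w$ be the output of the supervised learner on it. All $w$ share the same stacks.

Draw also a separate validation sample of size $\lceil\eta^{-2}\log(2K/\delta')\rceil$ from each task, giving estimates $\hat R_k$. With probability at least $1-\delta$, the following hold for all $w\in W$ and all $k$:
$$\sum_jw_jR_{D_j}(f_w)\le\mathrm{OPT}_K+\tau,\qquad|\hat R_k(f_w)-R_{D_k}(f_w)|\le\eta,$$
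$$c_k(w)\le2Nw_k+\log_2(K/\delta').$$
The last bound follows from $\mathbb E\,2^{c_k(w)}\le4^{Nw_k}$. The learner can check it in advance and aborts if it fails. Assume that all three hold.

**Solving under a cap.** Let $u\in\mathbb R_+^K$ have $\sum_ku_k\ge1$. Reveal enough examples to compute $f_w$ for all $w\in W$ with $w\le u+1/G$ coordinatewise.

Every probability vector $w\le u$ can be rounded to such a grid point at $\ell_1$-distance at most $\eta$. By the minimax theorem, the best mixture $f$ of the computed actions satisfies
$$v:=\max_{w\le u}\sum_kw_k\hat R_k(f)\le\mathrm{OPT}_K+\tau+2\eta ,$$
where the maximum is over probability vectors. By linear programming duality, some $s\in[0,1]$ satisfies
$$v=s+\sum_ku_k(\hat R_k(f)-s)_+ .$$
Put $\gamma=v+\eta-s\ge\eta$ and $x_k=(\hat R_k(f)-s)_+/\gamma$. Then
$$0\le\eta x_k\le1,\qquad\sum_ku_kx_k\le1,\qquad\hat R_k(f)\le v+\eta+\gamma(x_k-1).\tag{8}$$

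**Growing the cap.** Start with $u_k=1/K$. Repeat the preceding step $L=\lceil4\eta^{-1}\log(2K)\rceil$ times, updating $u_k\leftarrow u_k(1+\eta x_k)$ after each step. By (8), the final cap has total at most $1+\eta L$. Since $\log(1+y)\ge y\log2$ on $[0,1]$,
$$\eta\log2\sum_{j=1}^Lx_k^{(j)}\le\log\bigl(K(1+\eta L)\bigr)\le\eta L\log2 .$$
Thus $\sum_j(x_k^{(j)}-1)\le0$ for every $k$.

Output the mixture of the $f^{(j)}$ with weights proportional to $1/\gamma^{(j)}$. By (8), its estimated risk on each task is at most $\mathrm{OPT}_K+\tau+3\eta$. Its true risk is therefore at most $\mathrm{OPT}_K+\tau+\epsilon$.

The caps only increase, so the number of stack examples revealed is at most $2N(2+\eta L)+K\log_2(K/\delta')$. Adding the validation samples gives the claim. ∎

### A.4 Proof of Proposition 4.1

Linear classifiers in $\mathbb R^{d+1}$ under zero-one loss have a $(Cd,1/16)$-learner. We show that an all-task learner reaching excess $1/8$ with probability $3/4$ needs a budget $N\ge\frac d3\log K$. Letting $d\to\infty$ then proves the proposition.

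Draw $w\sim\mathcal N(0,I_d)$ and rank the tasks uniformly at random. The task of rank $j$ produces the input $(z,\langle w,z\rangle+\sigma^j\xi)$ with label $\operatorname{sign}\xi$, where $z$ and $\xi$ are independent standard Gaussians. Then $\mathrm{OPT}_K=0$. All $o(1)$ terms refer to $\sigma\to0$.

Fix $j$, and call the tasks of rank at least $j$ *deep*. In the *ideal experiment*, a deep task instead produces $(z,\langle w,z\rangle)$ with an independent fair label.

Consider a fixed list of requests, at most $d$ of them deep. Condition on all the vectors $z_i$ and on the noises $\xi_i$ of the deep requests. The deep $z_i$ are almost surely linearly independent. So some $v$ of norm $O(\sigma^j)$ satisfies $\langle v,z_i\rangle=\sigma^{\mathrm{rank}(i)}\xi_i$ for every deep $i$.

Replace $w$ by $w+v$, and replace every other $\xi_i$ by $\xi_i-\langle v,z_i\rangle\sigma^{-\mathrm{rank}(i)}$. This writes the real inputs in the ideal form. The Gaussian shift tends to zero, and a label changes with probability $o(1)$. By dominated convergence, the two experiments are within $o(1)$ in total variation. Summing over the finitely many request lists extends this to an adaptive learner, stopped at its $d$th deep example.

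Let $\pi$ be the probability that the learner draws fewer than $d$ deep examples. On that event, append one deep test example. Its ideal label is a fair coin, so $\pi/2-o(1)\le\pi/8+1/4$. Hence $\pi\le2/3+o(1)$.

In the ideal experiment, the transcript is independent of which deep task has rank $j$, given the lower ranks. The expected number of examples from the task of rank $j$ is therefore at least $d/(3(K-j+1))-o(1)$. Summing over $j$ gives $N\ge\frac d3\log K$. ∎

### A.5 Proof of Theorem 4.2

Put
$$\gamma=2\epsilon,\qquad\lambda=2^{12}\gamma,\qquad r=\Bigl\lfloor\frac{\log(1/(2000\gamma))}{\log(2100a)}\Bigr\rfloor,\qquad G=\lceil(64/\lambda)^r\rceil,\qquad n_0=\lceil\lambda rG\rceil .$$
Let $n=3n_0$ and $N=\lfloor2an\rfloor$. For small $\epsilon$ we have $\lambda\le1$ and $r\ge5$, and $n$ satisfies the stated lower bound.

**The problem.** There are $G$ *groups*. Give group $j$ a type $\kappa(j)\in[K]$, so that each type has at most $2G/K$ groups. Let $\mathbb F$ be a sufficiently large finite field, and let $V=\mathbb F^{N+1}$. An example is
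$$z=(k,j,x,y,v,c_1,\dots,c_G)\in[K]\times[G]\times(\mathbb F\setminus\{0\})\times V\times V\times\mathbb F^G .$$
We call $k$ its *tag* and $(j,x)$ its *site*.

A *secret* is a tuple $P=(P_1,\dots,P_G)$ of polynomials of degree less than $r$ with coefficients in $V$. The example is *valid* for $P$ if $y=P_j(x)$ and $c_i=\langle v,P_i(0)\rangle$ for every $i$.

The actions are listed below. The hypothesis family consists of the first two rows. We write $\pi(B)$ for the fraction of groups whose type lies in $B$.

| Action | Loss on $z$ |
|---|---|
| default | $\frac12$ |
| secret $P$ | $\frac12-\gamma$ if $z$ is valid for $P$, otherwise $\frac12+\gamma$ |
| set $U$ of at most $n$ sites | $\frac12-\frac12\mathbf 1[(j,x)\in U]$ |
| set $B$ of types | $\frac12-\frac12\bigl(\mathbf 1[\kappa(j)\in B]-\pi(B)\bigr)$ |
| token $(i,s)\in[G]\times V$ | $1$ if $k=\kappa(i)$, otherwise $\frac12-8\gamma\mathbf 1[c_i=\langle v,s\rangle]$ |

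**The supervised learner.** From $2n_0$ examples, form the following candidates:

- every set of types;
- the set of observed sites;
- for every $r$ examples with distinct sites in one group, the token obtained by interpolating at $0$.

There are at most $2^K+1+(2n_0)^r$ candidates. Since $r\ge5$, another $n_0$ examples estimate all their risks within $\gamma/2$ with probability at least $0.9$. Output a candidate with estimate at most $\frac12-\frac32\gamma$ if there is one, and otherwise the default.

If no secret has valid mass above $1/2$, then $\mathrm{OPT}(D)=1/2$ and either output suffices. So fix a secret with valid mass above $1/2$. Since $\mathrm{OPT}(D)\ge\frac12-\gamma$, it suffices to show that, with probability at least $0.9$, some candidate has risk at most $\frac12-2\gamma$.

Let $B$ be the set of tags of probability above $\gamma$. Then $\pi(B)\le2/(\gamma K)\le1/8$. If $\Pr_D[\kappa(j)\in B]\ge1/4$, the action $B$ has risk at most $\frac12-\frac1{16}$, and we are done.

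Otherwise, call an example *usable* if it is valid and $\kappa(j)\notin B$. Usable examples have mass at least $1/4$. Weight each site by its usable mass, and mark the $r$ heaviest sites of each group.

*Case 1: the marked sites have mass at least $1/8$.* Those of weight at least $1/(16rG)$ have total mass at least $1/16$. While the observed sites have mass below $1/32$, each draw adds at least $1/(16rG)$ with probability at least $1/32$. After $n_0$ draws, with probability at least $0.9$, the observed mass is at least
$$\min\{1/32,\ n_0/(1024rG)\}\ge4\gamma.$$
The set of observed sites then has risk at most $\frac12-2\gamma$.

*Case 2: the unmarked sites have mass at least $1/8$.* Let $m_j$ be their mass in group $j$. Deal all the sites of group $j$, in decreasing order of weight, cyclically into $r$ bins. Each bin has weight at least $m_j/r$. Put $y_j=n_0m_j/r$, so that $\sum_jy_j\ge\lambda G/8$.

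Use a Poisson number of draws with mean $n_0$. This number exceeds $2n_0$ with probability below $0.01$. The bins are now hit independently. Let $e^{-H_j}$ be the probability that some bin of group $j$ receives no usable example.

If $y_j\le1$, then $H_j\ge(y_j/2)^r$. If $y_j\ge1$, splitting the draws into $\lfloor y_j\rfloor$ independent parts gives $H_j\ge\lfloor y_j\rfloor2^{-r}$. In both cases,
$$H_j\ge(y_j/4)(\lambda/32)^{r-1}\qquad\text{whenever }y_j\ge\lambda/16 .$$
These groups have $\sum y_j\ge\lambda G/16$. Hence $\sum_jH_j\ge(G/2)(\lambda/32)^r\ge16$.

With probability at least $0.9$, some group $j$ therefore supplies usable examples at $r$ distinct sites. Then $(j,P_j(0))$ is a candidate, and the tag $\kappa(j)$ has probability at most $\gamma$. Its risk is at most
$$\tfrac12+\tfrac\gamma2-8\gamma\bigl(\tfrac12-\gamma\bigr)\le\tfrac12-2\gamma .$$
This proves that the problem has an $(n,0)$-learner.

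**The all-task lower bound.** Choose $P$ uniformly. Task $k$ produces the valid example with tag $k$ and uniform $j,x,v$. Then $\mathrm{OPT}_K=\frac12-\gamma$, so success requires risk at most $\frac12-\frac\gamma2$ on every task.

Call a group *open* if it appears at least $r$ times among the learner's examples. The groups drawn are independent and uniform whichever tasks are requested. The expected number of open groups is therefore at most
$$G\binom NrG^{-r}\le G\Bigl(\frac{eN}{rG}\Bigr)^r\le2(2100a)^r\le\frac1{1000\gamma}.$$
With probability at least $0.9$, at most $1/(100\gamma)<G$ groups are open. Condition on such a transcript.

Let $\bar D$ be the uniform mixture of the tasks whose indices are types of open groups. If no group is open, let $\bar D=D_1$. Define the *gain* of an action as $(\frac12-R_{\bar D}(f))_+$. We bound its posterior expectation for each kind of action.

- The default and the sets of types have risk exactly $1/2$.
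- A set of sites has gain at most $n/(|\mathbb F|-1)$.
- A token of an open group has loss $1$ on mass at least $100\gamma$. Its risk is at least $\frac12+50\gamma-8\gamma$, so its gain is zero.
- Consider a token of a group $i$ that is not open. The at most $r-1$ observed values of $P_i$ are independent of $P_i(0)$. The observed values $c_i$ impose at most $N$ linear constraints. So $P_i(0)$ is uniform on an affine space of dimension at least one. Any fixed $s$ passes the test $c_i=\langle v,s\rangle$ on a fresh example with posterior probability at most $2/|\mathbb F|$. The expected gain is at most $16\gamma/|\mathbb F|$.
- A secret must pass the same test for a group that is not open, so the same bound applies.

The gain is convex, so these bounds extend to mixtures. For large $|\mathbb F|$, Markov's inequality shows that the output has gain below $\gamma/2$ with conditional probability at least $0.9$. Some task then has risk above $\frac12-\frac\gamma2$.

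The learner thus fails with probability at least $0.81$ over a random secret, and hence with at least that probability for some fixed secret. ∎
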